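\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{Optimal Messaging to Myopic Agents under Strategy-Independent Beliefs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a model of Sun and Nayyar in which a designer uses private messages and its own actions to make prescribed strategies sequentially rational for a group of agents. The horizon and all spaces are finite, and the common information based beliefs are assumed not to depend on the strategies. Their main theorem states that, when the agents are myopic, any strategy produced by a backward pass of linear programs is globally optimal for the designer. We give a short, self-contained proof. It rests on one telescoping identity, standard for Markov decision processes, which we show to hold at every possible realization of the common information, including those off the path of play. The same identity yields their characterization of the incentive constraints and their exact reformulation of the designer's problem, for both myopic and non-myopic agents. None of these three proofs needs an inductive argument or the agents' posterior beliefs.
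\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{I}{n} a dynamic game, what an agent does depends on what it knows. A designer who controls the flow of information therefore has some control over the outcome, even if it cannot dictate the agents' actions. Information design studies how to use this control \cite{KG,BM19}. In a one-shot problem with finite spaces, the agents' willingness to follow recommendations is expressed by linear inequalities, and the best distribution of messages solves a linear program \cite{BM16,BM19}.

Dynamic versions of the problem differ in whether the agents move the state and in how far they look ahead. In \cite{Ely,RSV}, a myopic receiver learns about an uncontrolled Markov chain. In the models of Gan et al.\ \cite{Gan} and Wu et al.\ \cite{Wu}, the receiver controls a publicly observed state, and the sender privately sees a parameter that is drawn afresh at each step. Both papers observe that the constraints of a myopic receiver separate across states, so that the sender's problem obeys a Bellman equation. For a far-sighted receiver this separation fails \cite{Gan}.

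Sun and Nayyar \cite{SN} study a more general finite model, with several privately informed agents, a designer who can also act, and prescribed strategies that need not be obedient. As in \cite{NGLB}, beliefs given the common information are assumed to be strategy-independent. Their main result \cite[Theorem~3]{SN} is that a backward pass of linear programs is globally optimal when the agents are myopic. Their proof first characterizes sequential rationality through the agents' posteriors, using a backward induction in one direction and a contradiction in the other. It then converts this characterization into linear inequalities, restates the designer's problem as a larger program, and compares solutions of that program by a second backward induction. A later paper on symmetric information also reaches its constraints through the posteriors \cite[Lemmas~1 and~2]{SN2}.

We replace this chain of arguments with a single identity. For any guess at a value function, the true reward-to-go equals the guess plus the expected sum of its one-step residuals. To prove the main theorem, we take the guess to be the optimal values of the linear programs. With myopic agents, the residuals are then nonpositive for every feasible strategy and zero for the computed one. To characterize the constraints, we take the guess to be an agent's own value function. Theorems~\ref{thm:constraints}--\ref{thm:belief} below contain the four theorems of \cite{SN} with the same numbers, and require no assumptions beyond those made there.

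The theorems and the algorithm are due to Sun and Nayyar, and the tools are classical. The identity is a form of the performance difference lemma \cite{KL}; a finite-horizon version for arbitrary guesses appears in \cite[Eq.~(91)]{DW}, and a version for unilateral deviations in Markov games in \cite[Lemma~2.5]{FKPP}. Theorem~\ref{thm:constraints} is a one-deviation property in the sense of \cite{OR}. The separation of myopic constraints is the observation of \cite{Gan,Wu} mentioned above. Our contribution is the shorter derivation. It uses no result from these works as a step in a proof.

\emph{Notation:} We write $X_{s:t}$ for $(X_s,\ldots,X_t)$ and $U^{1:K}$ for $(U^1,\ldots,U^K)$. The superscript $-i$ refers to all agents except $i$. The indicator of an event $B$ is $\mathbf 1\{B\}$, and $0^0=1$.

\emph{Organization:} Section~\ref{sec:model} states the problem and Section~\ref{sec:identity} proves the identity. Section~\ref{sec:reform} treats the reformulations, Section~\ref{sec:algorithm} the algorithm, and Section~\ref{sec:myopic} the main theorem. Section~\ref{sec:discussion} compares the proof with earlier ones.

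\section{Model and Problem Formulation}\label{sec:model}
We write the model of \cite{SN} for a designer, indexed by $0$, and agents $1,\ldots,K$. All system variables take values in finite nonempty sets. At time $t\in\{1,\ldots,T\}$ the state is $X_t$, everyone knows the common information $C_t$, and participant $i$ holds private information $P^i_t$. The designer draws messages $M^{1:K}_t$ and an action $U^0_t$. Agent $i$ then sees $M^i_t$ and chooses an action $U^i_t$. We group these variables as
\[
S_t=(X_t,P^{0:K}_t),\qquad A_t=(M^{1:K}_t,U^0_t),\qquad Y^i_t=(M^i_t,P^i_t).
\]
Under a strategy profile $g=(g^d,g^1,\ldots,g^K)$,
\[
A_t\sim g^d_t(\cdot\mid P^0_t,C_t),\qquad U^i_t=g^i_t(Y^i_t,C_t),\quad i=1,\ldots,K,
\]
where each draw of the designer uses fresh randomness. Participant $i\in\{0,\ldots,K\}$ earns $R^i_t=r^i_t(X_t,U^{0:K}_t)$. The system noise $N_t$ has law $Q_t$ and is independent of everything generated up to and including the actions at time $t$.

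\begin{assumption}\label{as:dynamics}
The law of $(S_1,C_1)$ is fixed. For fixed functions $\Phi_{t+1}$ ($t<T$) and $\zeta_{t+1}$ ($t\le T$),
\[
S_{t+1}=\Phi_{t+1}(S_t,A_t,U^{1:K}_t,N_t),\qquad
Z_{t+1}=\zeta_{t+1}(S_t,A_t,U^{1:K}_t,N_t),\qquad
C_{t+1}=(C_t,Z_{t+1}).
\]
\end{assumption}
The state equation of \cite{SN} and the information updates in \cite[Assumption~1]{SN} have this form. Let $\Prob^g$ be the law of the play under $g$. We say that $g$ \emph{reaches} $c$ at time $t$ if $\Prob^g(C_t=c)>0$. Let $\cC_t$ be the set of possible realizations of $C_t$, that is, those reached by at least one profile.

\begin{assumption}[Strategy-Independent Beliefs]\label{as:beliefs}
For each $t\le T$ and $c\in\cC_t$, the distribution
\[
\pi_t(\cdot\mid c):=\Prob^g(S_t=\cdot\mid C_t=c)
\]
is the same for all profiles $g$ that reach $c$.
\end{assumption}
Both assumptions are in force throughout the paper.

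\emph{Rewards-to-go:} As in \cite{SN}, rewards-to-go are evaluated by restarting the system. For $c\in\cC_t$, let $\Prob^g_{t,c}$ be the law of the play from time $t$ onward when $C_t=c$, $S_t$ is drawn from $\pi_t(\cdot\mid c)$, and $g_{t:T}$ is used. This law is defined even if $g$ does not reach $c$. Fix $\gamma\in[0,1]$, put $\gamma_0=1$ and $\gamma_i=\gamma$ for $i\ge1$, and define
\[
J^i_t(g;c)=\E^g_{t,c}\Big[\sum_{k=t}^T\gamma_i^{\,k-t}R^i_k\Big],\qquad i=0,\ldots,K.
\]

\emph{Incentives:} The designer wants the agents to use given strategies $h=(h^1,\ldots,h^K)$.

\begin{definition}\label{def:cisr}
The strategies $h$ satisfy \emph{common information based sequential rationality} (CISR) under $g^d$ if
\begin{equation}\label{eq:cisr}
J^i_t(g^d,h;c)\ \ge\ J^i_t(g^d,g^i,h^{-i};c)
\end{equation}
for every agent $i$, time $t$, realization $c\in\cC_t$ and strategy $g^i$. In that case we call $g^d$ \emph{feasible}.
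\end{definition}

\begin{problem}\label{prob:designer}
Maximize $J^0(g^d):=\E^{(g^d,h)}\big[\sum_{t=1}^TR^0_t\big]$ over all feasible $g^d$.
\end{problem}
The problems of \cite{SN} have $K=2$, with $\gamma=0$ for myopic agents and $\gamma=1$ for non-myopic agents.

\section{A Telescoping Identity}\label{sec:identity}
We first check that a restart can always be viewed as ordinary conditioning.

\begin{lemma}\label{lem:restart}
Let $g$ be a profile, $t\le T$ and $c\in\cC_t$.
\begin{enumerate}
\item[(a)] If $g$ reaches $c$, then $\Prob^g_{t,c}$ agrees with $\Prob^g(\cdot\mid C_t=c)$ on the play from time $t$ onward.
\item[(b)] The profile $g$ can be made to reach $c$ by changing only $g_{1:t-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Under both laws $C_t=c$, and $S_t$ has distribution $\pi_t(\cdot\mid c)$ by Assumption~\ref{as:beliefs}. By Assumption~\ref{as:dynamics}, both laws generate the rest of the play from $(C_t,S_t)$ using $g_{t:T}$ and fresh randomness. (b) The law of $C_t$ depends only on $g_{1:t-1}$, so we may copy this part from any profile that reaches $c$.
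\end{proof}
In particular, $C_k\in\cC_k$ almost surely under $\Prob^g_{t,c}$ for $k\ge t$. Also,
\begin{equation}\label{eq:average}
J^0(g^d)=\sum_{c\in\cC_1}\Prob(C_1=c)\,J^0_1(g^d,h;c),
\end{equation}
with weights that do not depend on the strategies.

\begin{lemma}\label{lem:telescope}
Fix a profile $g$, an index $i\in\{0,\ldots,K\}$, and any functions $v_k:\cC_k\to\mathbb R$, $1\le k\le T+1$, with $v_{T+1}=0$. Define the residuals
\[
\delta_k(c)=\E^g_{k,c}\big[R^i_k+\gamma_i\,v_{k+1}(C_{k+1})\big]-v_k(c),\qquad k\le T,\ c\in\cC_k.
\]
Then, for all $t\le T$ and $c\in\cC_t$,
\begin{equation}\label{eq:identity}
J^i_t(g;c)=v_t(c)+\E^g_{t,c}\Big[\sum_{k=t}^T\gamma_i^{\,k-t}\,\delta_k(C_k)\Big].
\end{equation}
\end{lemma}
\begin{proof}
Neither side of \eqref{eq:identity} involves $g_{1:t-1}$, so by Lemma~\ref{lem:restart}(b) we may assume that $g$ reaches $c$. Put $D_k=R^i_k+\gamma_i v_{k+1}(C_{k+1})-v_k(C_k)$. Along every path,
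\begin{equation}\label{eq:path}
\sum_{k=t}^T\gamma_i^{\,k-t}R^i_k=v_t(C_t)+\sum_{k=t}^T\gamma_i^{\,k-t}D_k.
\end{equation}
Take expectations under $\Prob^g$ given $C_t=c$. Since $C_k$ determines $C_t$ for $k\ge t$, the tower property lets us replace $D_k$ by $\E^g[D_k\mid C_k]$. By Lemma~\ref{lem:restart}(a), this is $\delta_k(C_k)$ almost surely, and the outer expectation is $\E^g_{t,c}$.
\end{proof}

\section{Reformulation of the Constraints and the Objective}\label{sec:reform}
We now introduce the quantities that enter the linear programs. A \emph{rule} at time $t$ is a conditional distribution $\sigma(a\mid p^0)$ of $A_t$ given $P^0_t$. The rules form a polytope $\Sigma_t$, and a designer strategy is a choice of one rule $g^d_{t,c}:=g^d_t(\cdot\mid\cdot,c)$ for each $t$ and $c\in\cC_t$. If the system is restarted at $(t,c)$ with rule $\sigma$, then $(S_t,A_t,N_t)$ has law
\begin{equation}\label{eq:eta}
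\eta_t(s,a,n\mid c)=\pi_t(s\mid c)\,\sigma(a\mid p^0)\,Q_t(n),\qquad s=(x,p^{0:K}),
\end{equation}
whatever the agents do. Write $\E^\sigma_{t,c}$ for the expectation over this one stage when all agents follow $h$. Write $\E^{\sigma,i,u}_{t,c}$ when agent $i$ plays the fixed action $u$ instead. For $w:\cC_{t+1}\to\mathbb R$, define
\begin{align*}
L^i_{t,c}(\sigma,w)&=\E^\sigma_{t,c}\big[R^i_t+\gamma_i\,w(C_{t+1})\big], && i=0,\ldots,K,\\
q^i_{t,c}(y,u;\sigma,w)&=\E^{\sigma,i,u}_{t,c}\big[\big(R^i_t+\gamma\,w(C_{t+1})\big)\mathbf 1\{Y^i_t=y\}\big], && i=1,\ldots,K.
\end{align*}
For fixed $w$, both are linear in $\sigma$ by \eqref{eq:eta}.

Suppose that agent $i$ plays $\varphi(Y^i_t)$ at this stage while the other agents follow $h$. On the event $\{Y^i_t=y\}$ its action is the constant $\varphi(y)$. Splitting the expectation over these events gives
\begin{equation}\label{eq:split}
\E\big[R^i_t+\gamma\,w(C_{t+1})\big]=\sum_y q^i_{t,c}\big(y,\varphi(y);\sigma,w\big).
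\end{equation}
The values $\varphi(y)$ can be chosen separately. Hence $\varphi=h^i_t(\cdot,c)$ maximizes \eqref{eq:split} if and only if
\begin{equation}\label{eq:linear}
q^i_{t,c}\big(y,h^i_t(y,c);\sigma,w\big)\ \ge\ q^i_{t,c}(y,u;\sigma,w)\qquad\text{for all }y,u.
\end{equation}
Written as sums against \eqref{eq:eta}, with $w=W^i_{t+1}$ as below, these are the inequalities of \cite[Eq.~(25)]{SN}.

\begin{theorem}\label{thm:constraints}
Let Assumptions~\ref{as:dynamics} and~\ref{as:beliefs} hold and let $\gamma\in[0,1]$. Given $g^d$, define for each agent $i$
\begin{equation}\label{eq:W}
W^i_{T+1}=0,\qquad W^i_t(c)=L^i_{t,c}(g^d_{t,c},W^i_{t+1}).
\end{equation}
Then $g^d$ is feasible if and only if \eqref{eq:linear} holds with $(\sigma,w)=(g^d_{t,c},W^i_{t+1})$ for every agent $i$, time $t$ and $c\in\cC_t$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:telescope} to the profile $(g^d,g^i,h^{-i})$ with $v=W^i$. By \eqref{eq:split} and \eqref{eq:W}, the residuals are
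\[
\delta_k(c)=\sum_y\Big[q^i_{k,c}\big(y,g^i_k(y,c)\big)-q^i_{k,c}\big(y,h^i_k(y,c)\big)\Big],
\]
where we omit the arguments $g^d_{k,c}$ and $W^i_{k+1}$. They vanish when $g^i=h^i$, so $W^i_t(c)=J^i_t(g^d,h;c)$. The expectation in \eqref{eq:identity} is therefore the agent's gain from switching to $g^i$.

If \eqref{eq:linear} holds everywhere, all residuals are nonpositive, and so is the gain. Conversely, let $g^i$ agree with $h^i$ except that $g^i_t(y,c)=u$ at one triple $(t,y,c)$. The residuals after time $t$ vanish, so the gain at $(t,c)$ is exactly $q^i_{t,c}(y,u)-q^i_{t,c}(y,h^i_t(y,c))$. Thus \eqref{eq:cisr} implies \eqref{eq:linear}.
\end{proof}

The objective is handled by the analogous recursion
\begin{equation}\label{eq:V}
V_{T+1}=0,\qquad V_t(c)=L^0_{t,c}(g^d_{t,c},V_{t+1}).
\end{equation}

\begin{theorem}\label{thm:global}
Let Assumptions~\ref{as:dynamics} and~\ref{as:beliefs} hold and let $\gamma\in[0,1]$. Consider the program
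\begin{align*}
\mathbf{GP}:\quad\max_{g^d,\,W^{1:K},\,V}\quad&\sum_{c\in\cC_1}\Prob(C_1=c)\,V_1(c)\\
\text{\rm s.t.}\quad&\text{\eqref{eq:W}, \eqref{eq:V}, and \eqref{eq:linear} with }(\sigma,w)=(g^d_{t,c},W^i_{t+1}),\text{ for all }i\ge1,\ t,\ c.
\end{align*}
A strategy $g^d$ is feasible for Problem~\ref{prob:designer} if and only if it extends to a feasible point of $\mathbf{GP}$. The objective of $\mathbf{GP}$ at that point is $J^0(g^d)$.
\end{theorem}
\begin{proof}
Equations \eqref{eq:W} and \eqref{eq:V} determine $W^{1:K}$ and $V$ from $g^d$, so the first claim is Theorem~\ref{thm:constraints}. For the profile $(g^d,h)$, with $i=0$ and $v=V$, the residuals in Lemma~\ref{lem:telescope} vanish by \eqref{eq:V}. Hence $V_1(c)=J^0_1(g^d,h;c)$, and \eqref{eq:average} gives the second claim.
\end{proof}
The program in \cite{SN} also lists $\eta_t$ as a variable, tied to $g^d$ by the equality \eqref{eq:eta}. Substituting it out gives the form above.

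\section{Backward Construction of Solutions}\label{sec:algorithm}
Once $V_{t+1}$ and $W^{1:K}_{t+1}$ are fixed, choosing a rule at $(t,c)$ is the linear program
\[
\mathbf{LP}_t(c):\quad\max_{\sigma\in\Sigma_t}\ L^0_{t,c}(\sigma,V_{t+1})\quad\text{s.t. \eqref{eq:linear} holds with $w=W^i_{t+1}$ for }i=1,\ldots,K.
\]
Algorithm~\ref{alg:backward} solves these programs from the last time to the first.

\begin{algorithm}[H]
\caption{Backward pass of Sun and Nayyar \cite{SN}}\label{alg:backward}
\begin{algorithmic}
\State $V_{T+1}\gets0$ and $W^i_{T+1}\gets0$ for $i=1,\ldots,K$
\For{$t=T,\ldots,1$ and each $c\in\cC_t$}
  \State If $\mathbf{LP}_t(c)$ is infeasible, stop without output
  \State $g^*_{t,c}\gets$ any maximizer of $\mathbf{LP}_t(c)$
  \State $V_t(c)\gets L^0_{t,c}(g^*_{t,c},V_{t+1})$ and $W^i_t(c)\gets L^i_{t,c}(g^*_{t,c},W^i_{t+1})$ for $i=1,\ldots,K$
\EndFor
\State \Return the designer strategy $g^*$, together with $W^{1:K}$ and $V$
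\end{algorithmic}
\end{algorithm}

The program $\mathbf{OP}_t(c)$ of \cite{SN} has the further variables $\eta_t(\cdot\mid c)$, $V_t(c)$ and $W^i_t(c)$, each fixed by an equality as a linear function of $\sigma$. Eliminating them gives $\mathbf{LP}_t(c)$. The possible outputs of Algorithm~\ref{alg:backward} thus correspond exactly to the sequentially maximizing tuples of \cite{SN}.

\begin{remark}
Every output satisfies the constraints of $\mathbf{GP}$. By Theorem~\ref{thm:global}, a returned strategy is therefore feasible for any $\gamma\in[0,1]$. For $\gamma=1$ it can be suboptimal, as the example in \cite[Appendix~B]{SN} shows.
\end{remark}

\section{Myopic Agents: Optimality and Reduction to Beliefs}\label{sec:myopic}
We now prove the main theorem. The proof does not use Theorem~\ref{thm:constraints} or Theorem~\ref{thm:global}.

\begin{theorem}[Global Optimality]\label{thm:main}
Let Assumptions~\ref{as:dynamics} and~\ref{as:beliefs} hold and let $\gamma=0$. Algorithm~\ref{alg:backward} returns a strategy if and only if Problem~\ref{prob:designer} is feasible. Any returned strategy $g^*$ is globally optimal, however ties are broken. Moreover, for every feasible $g^d$, every $t$ and every $c\in\cC_t$,
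\begin{equation}\label{eq:dominance}
J^0_t(g^d,h;c)\ \le\ V_t(c)\ =\ J^0_t(g^*,h;c).
\end{equation}
\end{theorem}
\begin{proof}
Since $\gamma=0$, the inequalities \eqref{eq:linear} do not involve $w$. The feasible set of $\mathbf{LP}_t(c)$ is thus a fixed, possibly empty, polytope $\mathcal F_t(c)$. Also, \eqref{eq:cisr} says precisely that $h^i_t(\cdot,c)$ maximizes \eqref{eq:split} for $\sigma=g^d_{t,c}$, which is \eqref{eq:linear}. Hence
\begin{equation}\label{eq:product}
g^d\text{ is feasible}\iff g^d_{t,c}\in\mathcal F_t(c)\text{ for all }t\text{ and }c\in\cC_t.
\end{equation}
So the problem is feasible exactly when every $\mathcal F_t(c)$ is nonempty. This is also when the algorithm returns, and its output $g^*$ is feasible.

Now let $g^d$ be feasible. Apply Lemma~\ref{lem:telescope} to $(g^d,h)$ with $i=0$, taking for $v$ the functions $V$ returned by the algorithm. The residuals are
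\[
\delta_k(c)=L^0_{k,c}(g^d_{k,c},V_{k+1})-\max_{\sigma\in\mathcal F_k(c)}L^0_{k,c}(\sigma,V_{k+1}).
\]
They are nonpositive by \eqref{eq:product}, and zero when $g^d=g^*$. This proves \eqref{eq:dominance}, and \eqref{eq:average} gives $J^0(g^d)\le J^0(g^*)$.
\end{proof}

\begin{remark}
Under the hypotheses of Theorem~\ref{thm:main}, the proof gives the exact loss of any feasible strategy:
\[
J^0(g^*)-J^0(g^d)=\E^{(g^d,h)}\Big[\sum_{t=1}^T\Big(V_t(C_t)-L^0_{t,C_t}(g^d_{t,C_t},V_{t+1})\Big)\Big].
\]
Each term is nonnegative. A feasible $g^d$ is therefore optimal if and only if $g^d_{t,c}$ solves $\mathbf{LP}_t(c)$ whenever $(g^d,h)$ reaches $c$ at time $t$.
\end{remark}

\subsection{Number of Linear Programs}
For completeness we include the computational reduction of \cite{SN}, which allows one linear program for each time and each distinct belief. Nothing above depends on it.

\begin{theorem}\label{thm:belief}
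Let Assumptions~\ref{as:dynamics} and~\ref{as:beliefs} hold and let $\gamma=0$. Suppose that, at all times, the prescribed strategies depend on the common information only through the associated belief. Suppose also that Algorithm~\ref{alg:backward} has completed all times after $t$. If $c,\hat c\in\cC_t$ satisfy $\pi_t(\cdot\mid c)=\pi_t(\cdot\mid\hat c)$, then $\mathbf{LP}_t(c)$ and $\mathbf{LP}_t(\hat c)$ are the same linear program. The equalities that define the eliminated variables also coincide.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:belief}.
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}
\subsection{Relationship to earlier proofs}
The table lists the steps that lead to the main theorem in \cite{SN}, with their counterparts here.

\begin{center}
\begin{tabular}{@{}p{0.20\linewidth}p{0.45\linewidth}p{0.27\linewidth}@{}}
\toprule
Step & Argument in \cite{SN} & Argument here\\
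\midrule
Linear constraints & Form posteriors, clear denominators, and treat null events separately (Section~III) & The sum \eqref{eq:split}\\[3pt]
Sufficiency for CISR & Backward induction (Appendix~A) & Nonpositive residuals\\[3pt]
Necessity for CISR & Contradiction at the last failing time, in two cases (Appendix~A) & A single residual\\[3pt]
Myopic optimality & Lift a competitor to $\mathbf{GP}$, then induct backward with an auxiliary feasible point at each stage (Appendix~C) & Nonpositive residuals, zero for $g^*$\\
\bottomrule
\end{tabular}
\end{center}

Our proof of the main theorem needs only the first and last rows. It measures every competitor against the one function $V$ computed by the algorithm, so it needs no recursion for the competitor's own values. The argument in \cite{SN} also conditions future rewards on $C_{t+1}$ without a separate justification. Lemma~\ref{lem:restart} supplies this step, including off the path of play.

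One could instead extend the approach of \cite{Gan,Wu} to this model. That would require an argument like Lemma~\ref{lem:restart} to construct a Markov decision process with state $C_t$, followed by the policy evaluation and optimality theorems for that process. The cancellation \eqref{eq:path} takes the place of the construction and of both theorems.

\subsection{Conclusion}
In a finite model with strategy-independent beliefs, the optimality theorem of Sun and Nayyar for myopic agents follows from two facts. Rewards telescope along the common information, as in \eqref{eq:identity}, and the feasible strategies form a product set, as in \eqref{eq:product}. The first fact holds for non-myopic agents as well and gives the exact reformulation of the designer's problem. Myopia is used only for the second.

\appendices
\section{Proof of Theorem~\ref{thm:belief}}\label{app:belief}
We use backward induction on $t$. For each rule $\sigma$, the law \eqref{eq:eta} and the prescribed action maps are the same at $c$ and $\hat c$. Since $\gamma=0$, so are $q^i$ and $L^i$ for $i\ge1$, and hence the constraints. The designer's expected immediate rewards agree as well. It remains to show that $V_{t+1}(c,z)=V_{t+1}(\hat c,z)$ whenever
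\[
z=\zeta_{t+1}(s,a,u^{1:K},n)\quad\text{for some }s,a,u^{1:K},n\text{ with }\pi_t(s\mid c)\,Q_t(n)>0.
\]
For $t=T$ both values are zero. For $t<T$, by the induction hypothesis it suffices to show that $(c,z)$ and $(\hat c,z)$ carry the same belief. This is the belief update property of \cite{NGLB}, which we verify directly.

Let $g$ play the constants $a$ and $u^{1:K}$ at time $t$. Then $(Z_{t+1},S_{t+1})$ is a fixed function of $(S_t,N_t)$. It therefore has the same law $\nu$ under $\Prob^g_{t,c}$ and $\Prob^g_{t,\hat c}$, and $\nu(Z_{t+1}=z)>0$. Choose $g_{1:t-1}$ so that $g$ reaches $c$. By Lemma~\ref{lem:restart}(a), $g$ then reaches $(c,z)$, and Assumption~\ref{as:beliefs} gives
\[
\pi_{t+1}(\cdot\mid c,z)=\nu(S_{t+1}=\cdot\mid Z_{t+1}=z).
\]
Choosing $g_{1:t-1}$ to reach $\hat c$ instead gives the same expression for $\pi_{t+1}(\cdot\mid\hat c,z)$. \hfill$\square$

\end{document}
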